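# Variable-Metric Gradient Steps That Do Not Overshoot Are Alternating Minimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which maps of $\mathbb R^n$ are one sweep of alternating minimization on some strongly bi-convex function. For maps whose Jacobian is nonsingular at fixed points, we give a complete answer in both the smooth and the real-analytic class. They are the variable-metric gradient steps whose potential stays below its starting value along the whole step and whose metric exceeds the Hessian at fixed points. The second block never needs more than $n^2+4n+2$ variables. In particular, suitably damped Newton iterations for nonlinear systems are exact alternating minimizations. A singular Jacobian creates a further obstruction, involving second and third derivatives. When $1$ is not an eigenvalue, it is the only further local obstruction.

## 1. Introduction

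We study the two-block problem
$$\underset{x\in\mathbb R^n,\ y\in\mathbb R^m}{\text{minimize}}\ f(x,y).\tag{1}$$
Throughout, $\mathcal C$ denotes either the $C^\infty$ class or the real-analytic class.

**Assumption 1.** *$f$ is of class $\mathcal C$, coercive, and strongly bi-convex: $\nabla_x^2f\succ0$ and $\nabla_y^2f\succ0$ everywhere.*

The maps $\phi(x)=\arg\min_yf(x,y)$ and $\psi(y)=\arg\min_xf(x,y)$ are then well defined and of class $\mathcal C$.

> **Algorithm 1** (Alternating Minimization). Given $x_0$, set $y_k=\phi(x_{k-1})$ and $x_k=\psi(y_k)$ for $k=1,2,\dots$

Thus $x_k=g(x_{k-1})$ with $g=\psi\circ\phi$, and we say that $f$ *realizes* $g$. Li, Zhu & Tang (2019) proved that Algorithm 1 almost surely avoids strict saddles of analytic $f$ by studying the dynamics of $g$. Their key observation is that the Jacobian of $g$ at a fixed point is similar to a positive semidefinite matrix. It is nonsingular exactly under the following rank condition, which they impose at strict saddles.

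**Assumption 2.** *$\nabla^2_{xy}f$ has rank $n$ at every stationary point of $f$.*

This leaves open what other structure $g$ has. A fixed-step gradient map, by comparison, is very constrained: its Jacobian is symmetric everywhere.

Many individual methods have been rewritten as alternating minimizations. Half-quadratic methods (Geman & Yang, 1995) and the concave-convex procedure (Yuille & Rangarajan, 2003) do this through convex conjugates. Léger & Aubin-Frankowski (2023) treat mirror descent, natural gradient and Newton's method using general cost functions. Byrne & Lee (2015) show that alternating minimization over arbitrary sets is equivalent to majorization-minimization, with no smoothness or convexity required. These results start from a given decomposition, cost or majorant. Converse theorems that start from the dynamics and a Lyapunov function are known for gradient flows (Bárta et al., 2012; Brooks & Maas, 2024). We know of no counterpart for Algorithm 1, and ask:

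> **Question:** Which maps $g:\mathbb R^n\to\mathbb R^n$ are realized by a strongly bi-convex function?

**Definition 1.** *A descent pair for $g$ consists of a coercive function $V$ and a field $P$ of symmetric positive definite matrices, both of class $\mathcal C$, such that*

- *(D1) $g(a)=a-P(a)^{-1}\nabla V(a)$ for all $a$;*
- *(D2) $V(a+s(g(a)-a))<V(a)$ whenever $g(a)\ne a$ and $0<s\le1$;*
- *(D3) $\nabla^2V(a)\prec P(a)$ whenever $g(a)=a$.*

**Theorem 1** (Realization). *A map $g\in\mathcal C$ is realized by a function satisfying Assumptions 1 and 2 if and only if it has a descent pair. In that case one can take*
$$m=n^2+4n+2,\qquad \nabla^2_xf\succeq I,\qquad\nabla_y^2f\succeq I,$$
*with $\min_yf(x,y)$ an increasing function of $V(x)$.*

The fixed points may be degenerate or non-isolated, and no sufficient-decrease inequality is assumed. For nondegenerate fixed points the metric can be dropped from the criterion.

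**Theorem 2** (Lyapunov Criterion). *Let $g\in\mathcal C$ have finitely many fixed points, at none of which $Dg$ has eigenvalue $0$ or $1$. Then $g$ is realized by a function satisfying Assumption 1 if and only if*

- *(a) at each fixed point, $Dg$ is diagonalizable with positive eigenvalues;*
- *(b) some coercive $C^\infty$ function $V_0$ satisfies (D2), and $\nabla V_0(a)^T(a-g(a))>0$ whenever $g(a)\ne a$.*

Hence there is no integrability condition away from the fixed points. One might expect to drop Assumption 2 by allowing zero eigenvalues in (a). This fails, even locally.

**Theorem 3** (Rank-Deficient Case). *Let $g\in\mathcal C$ be defined near its fixed point $0$, and let $J=Dg(0)$. Suppose a strongly bi-convex $f\in\mathcal C$, defined near a stationary point $(0,0)$, realizes $g$ near $0$. Then $J$ is diagonalizable with nonnegative eigenvalues, and*
$$E_0\,g(x)=O(|Jx|^2+|x|^4),\tag{2}$$
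*where $E_0$ projects onto $\ker J$ along $\operatorname{range}J$. Conversely, if $1$ is not an eigenvalue of $J$, these conditions imply that such an $f$ exists.*

In the rank-deficient case we claim only this local result. We also do not determine the least possible $m$.

## 2. Preliminary

Write $\operatorname{Fix}g$ for the set of fixed points. For a base point $a$, put
$$d=a-g(a),\qquad\Pi=|d|^2I-dd^T\succeq0.$$
The kernel of $\Pi$ is $\mathbb R^n$ if $a$ is fixed, and $\mathbb Rd$ otherwise.

**Theorem 4** (Approximation Theorem, Whitney, 1934). *Let $h\in C^k(\mathbb R^N)$, with $0\le k<\infty$, and let $\varepsilon$ be a positive continuous function. There is an analytic function whose derivatives of order at most $k$ differ pointwise from those of $h$ by less than $\varepsilon$.*

In particular, functions required only to be locally large enough, or positive and locally small enough, can be chosen analytic. We use this without further comment.

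**Theorem 5** (Consequence of Theorem B, Cartan, 1957). *Consider a finite linear system whose coefficients and right-hand side are analytic on $\mathbb R^N$. If it has an analytic solution near every point, it has a global analytic solution.*

The smooth version follows from a partition of unity.

**Lemma 1.** *(i) Let $E$ and $Z\ge0$ be continuous on a compact set, with $E>0$ wherever $Z=0$. Then $E+KZ>0$ for all large $K$.*

*(ii) For symmetric $S$, the symmetric matrix $[\nu,S]=\nu d^TS+Sd\nu^T-(\nu^Td)S$ satisfies $[\nu,S]d=(d^TSd)\nu$.*

*Proof.* In (i), $Z$ has a positive lower bound on $\{E\le0\}$. Part (ii) follows by multiplying out. □

## 3. Realization with a Full-Rank Cross Hessian

### 3.1. The Mapping Function

Under Assumption 1, the fixed points $a$ of $g$ correspond to the stationary points $(a,\phi(a))$ of $f$. Let $A=\nabla_x^2f$, $B=\nabla_y^2f$ and $C=\nabla_{xy}^2f$ at such a point. Implicit differentiation gives (Li et al., 2019, Lemma 2)
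$$D\phi=-B^{-1}C^T,\qquad D\psi=-A^{-1}C,\qquad Dg=A^{-1}CB^{-1}C^T.\tag{3}$$

**Lemma 2.** *Under Assumption 1 there are $V,P$ as in Definition 1 satisfying (D1) and (D2). Under Assumption 2 they also satisfy (D3).*

*Proof.* Take $V(a)=f(a,\phi(a))$ and $P(a)=\int_0^1\nabla_x^2f(a-sd,\phi(a))\,ds$. Then $V$ is coercive, and
$$\nabla V(a)=\nabla_xf(a,\phi(a))-\nabla_xf(g(a),\phi(a))=P(a)d.$$
For $x\ne a$ on the segment from $a$ to $g(a)$, strict convexity gives $V(x)\le f(x,\phi(a))<V(a)$. At a fixed point, $P-\nabla^2V=CB^{-1}C^T$. □

### 3.2. A Finite-Dimensional Family of Majorants

Now fix a descent pair, and write $v=V(a)$ and $\gamma=d^TP(a)d$.

The main difficulty in the converse is convexity in $y$. We obtain it from majorants of $V$ whose defining equations are affine in finitely many coefficients, which become the variable $y$. Quadratic majorants cannot serve, because they force descent along twice the step. We use their projective images, the conic models of Davidon (1980), after reparametrizing $V$.

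**Lemma 3.** *There are a continuous field $\nu:\mathbb R^n\to\mathbb R^n$ vanishing near $\operatorname{Fix}g$, with $b=1-\nu^Td\in(0,1]$, and a convex $w\in\mathcal C(\mathbb R)$ with $w'<0$ and $w(+\infty)=0$, such that the following holds. Put*
$$\ell(x)=1+\nu^T(x-a),\qquad R_a(t)=\frac{w(t)-w(v)}{w'(v)},$$
$$q_a(x)=\ell(x)\nabla V(a)^T(x-a)+\tfrac b2(x-a)^TP(a)(x-a).$$
*For every $a$, we have $R_a(v-1)<-\gamma/(2b)$, and for some $\delta>0$,*
$$q_a(x)-R_a(V(x))\ell(x)^2\ge\delta|x-a|^2\quad\text{on }a+\ker\Pi.\tag{4}$$

*Proof.* For $\kappa>0$ define
$$R^\kappa(\tau)=\int_0^{\max(\tau,-1)}e^{-\kappa s}\,ds.$$
This is nonincreasing in $\kappa$, is at most $1/\kappa$, and is at most $\tau$ when $\tau\ge-1$. We first prove (4) with $R^\kappa(t-v)$ in place of $R_a(t)$, for a $\kappa$ that is locally uniform in $a$.

**(1) Near a fixed point.** Take $\nu=0$. By (D3) there are $r,\delta>0$ such that, for $a$ near the fixed point and $|x-a|\le r$,
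$$|V(x)-v|\le1,\qquad q_a(x)-(V(x)-v)\ge\delta|x-a|^2.$$
Since $\nabla V$ vanishes at the fixed point, we can shrink $\delta$ and the neighborhood so that $q_a(x)\ge2\delta|x-a|^2$ for $|x-a|\ge r$. The required inequality then holds for all $x$ once $\kappa\ge1/(\delta r^2)$.

For non-fixed $a$ in this neighborhood, $q_a(a-sd)=\gamma(s^2/2-s)$. The inequality therefore also gives $V(a-sd)<v$ for $0<s\le2$.

**(2) Choosing $\nu$.** At non-fixed points we require
$$V(a-sd)<v\qquad\text{for }0<s\le s_b:=2/(2-b).\tag{5}$$
By step (1), this holds with $b=1$ near $\operatorname{Fix}g$. Near any other point it holds for a small constant $b$, by (D2), $\gamma>0$ and compactness. It persists when $b$ decreases. A partition of unity thus gives a continuous $b\in(0,1]$ that satisfies (5) and equals $1$ near $\operatorname{Fix}g$. Set $\nu=(1-b)d/|d|^2$, extended by zero.

**(3) Away from fixed points.** Let $a$ range over a compact set disjoint from $\operatorname{Fix}g$. Along $x=a-sd$,
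$$\ell=1-(1-b)s,\qquad q_a=-\gamma s(1-s/s_b),\qquad\tau:=V(x)-v=-\gamma s+O(s^2).$$
Hence
$$q_a-R^\kappa(\tau)\ell^2=\tfrac12\kappa\gamma^2s^2+O(s^2)+O_\kappa(|s|^3),$$
where the $O(s^2)$ bound does not depend on $\kappa$. For some $\kappa$ and $s_0\in(0,1)$, this is at least $s^2$ on $|s|\le s_0$. By monotonicity, the same $s_0$ works for all larger $\kappa$.

We have $\ell=b/(2-b)>0$ at $s=s_b$. By (5) and compactness there is $s_1>0$ with $\tau\le-s_1$ and $\ell\ge s_1$ on $[s_0,s_b+s_1]$. There $R^\kappa(\tau)\ell^2\to-\infty$ uniformly as $\kappa\to\infty$. For all remaining $s$, we have $q_a\ge\delta's^2$ for some $\delta'>0$, while $\ell^2=O(s^2)$ and $R^\kappa\le1/\kappa$. So the inequality holds for large $\kappa$.

**(4) Choosing $w$.** Increase the local constants so that also $R^\kappa(-1)<-\gamma/(2b)$. Since $V$ is coercive, there is a positive increasing function $\kappa(\cdot)\in\mathcal C$ such that the constant $\kappa(v-1)$ works at each $a$. Set
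$$w(t)=\int_t^\infty\exp\Big(-\int_0^s\kappa\Big)ds.$$
Then $R_a(t)=\int_v^t\exp(-\int_v^s\kappa)\,ds\le R^{\kappa(v-1)}(t-v)$ for all $t$, which proves the lemma. □

Choose a bijection $c\in\mathcal C(\mathbb R)$ with $c'>0$ and $c^{-1}(r)\ge\max_{|x|\le r}V$ for $r\ge0$. Then
$$c(\min V)\le c(V(x))\le|x|.$$
The second block will be $y=(a,M,N)$, where $a\in\mathbb R^n$ and $M,N$ are symmetric matrices of order $n+1$. Its dimension is $n^2+4n+2$. With $X=(1,x)$, define
$$G(x,y,t)=|x|^4+X^T\big(M+w(t)N\big)X-c(t),$$
which is affine in $y$. Let $M^\flat$ denote the lower right $n\times n$ block of $M$.

**Proposition 1.** *There are maps $Y(a)=(a,M(a),N(a))$ and $u(a)>V(a)-1$ of class $\mathcal C$ such that, for every $a$:*

- *(G1) $D_a(x):=G(x,Y(a),V(x))$ vanishes at $a$, is positive elsewhere, and has $\nabla^2D_a(a)\succ0$;*
- *(G2) $G=0$ and $\nabla_xG=0$ at $(g(a),Y(a),u(a))$;*
- *(G3) $M^\flat(a)\succeq3I$ and $N(a)\succeq3I$.*

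*Proof.* Treat $(a,\nu,K,\varepsilon,\eta)$ as independent parameters, with $b=1-\nu^Td>0$, $K\in\mathbb R$ and $\varepsilon,\eta\ge0$. Abbreviate $g(a)$ to $g$, and let
$$\Omega(x)=|x|^4-|g|^4-4|g|^2g^T(x-g)\ge0.$$
For a symmetric matrix $Q$ and a scalar $u$, put $\mu=-R_a(u)$ and
$$\begin{aligned}H(x,t)={}&\tfrac12(x-g)^TQ(x-g)+\eta\,\Omega(x)-\eta\big(c(t)-c(u)\big)\\&-\big(R_a(t)+\mu\big)\big(\ell(x)^2+\varepsilon|x-a|^2\big).\end{aligned}$$
Both $H$ and $\nabla_xH$ vanish at $(g,u)$.

**(1) Solving the equalities.** Taylor's formula gives $\nabla\Omega(a)=\Omega_1d$ and $\Omega(a)=\frac12d^T\Omega_2d$, with symmetric $\Omega_1,\Omega_2$ of class $\mathcal C$ in $a$. Let $P_\eta=(1+\eta c'(v))P-\eta\Omega_1$. The gradient of $x\mapsto H(x,V(x))$ vanishes at $a$ exactly when
$$Qd=P_\eta d+2\mu\nu.\tag{6}$$
Given (6), its value vanishes at $a$ exactly when
$$-bR_a(u)+\eta\big(c(v)-c(u)\big)=\tfrac12d^T(P_\eta+\eta\Omega_2)d.\tag{7}$$
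The left side has negative derivative in $u$. Its range is $\mathbb R$ if $\eta>0$, and contains $[0,\infty)$ if $\eta=0$. So (7) defines $u$ as a function of class $\mathcal C$ of the parameters.

Let $\bar c,\bar R>0$ be the averages of $c'$ and $R_a'$ between $u$ and $v$. The left side of (7) equals $\mu(b+\eta\bar c/\bar R)$. Hence $\mu=d^TSd$, where
$$S=\frac{P_\eta+\eta\Omega_2}{2(b+\eta\bar c/\bar R)}.$$
By Lemma 1(ii), $Q=P_\eta+2[\nu,S]+K\Pi$ solves (6). These formulas are of class $\mathcal C$ even where $d=0$.

**(2) Securing the inequalities.** Define
$$T=\tfrac12Q-\big(R_a(+\infty)+\mu\big)(\nu\nu^T+\varepsilon I).$$
Call the parameters *good* if
$$u>v-1,\qquad T\succ0,\qquad\inf_{x\ne a}\frac{H(x,V(x))}{|x-a|^2}>0.$$
Write $x=a+re$ with $|e|=1$. By step (1), the last quotient extends continuously to $r=0$. As $r\to\infty$, the quotient with the nonnegative term $\eta\Omega$ omitted tends to $e^TTe$, uniformly in $e$ and locally uniformly in the parameters. Goodness is therefore an open condition.

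Take $\varepsilon=\eta=0$ and $\nu=\nu(a)$ from Lemma 3. Then $\mu=\gamma/(2b)$, so $u>v-1$. Also $d^TQd=\gamma/b$, and along $x=a-sd$,
$$\tfrac12(x-g)^TQ(x-g)-\mu\ell^2=\frac{\gamma}{2b}\big((1-s)^2-\ell^2\big)=q_a(x).$$
At a fixed point, $Q=P$ and $\mu=0$. In both cases $H(x,V(x))$ equals the left side of (4) on $a+\ker\Pi$.

The quotient is now continuous on the compact set $[0,\infty]\times S^{n-1}$ and positive where $\Pi e=0$. It depends on $K$ only through the summand $\frac K2e^T\Pi e$. By Lemma 1(i), all large $K$ are good.

**(3) Choosing the parameters.** Openness and a partition of unity give a continuous good choice $K(a)$. By Theorem 4 we may replace $\nu,K$ by good choices of class $\mathcal C$. Next choose a small positive $\varepsilon(a)$, and then a small positive $\eta(a)$, both of class $\mathcal C$.

The function $H/\eta$ has the form $G(\cdot,Y(a),\cdot)$, with
$$M^\flat=\frac T\eta,\qquad X^TNX=\frac{\ell(x)^2+\varepsilon|x-a|^2}{\eta|w'(v)|}.$$
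The last numerator is a positive definite form in $X$, so (G3) holds for $\eta$ small enough. Goodness gives (G1), and (G2) holds by construction. □

### 3.3. Proof of Theorem 1

Necessity is Lemma 2. For sufficiency we construct $F(x,y,t)$ of class $\mathcal C$ such that:

- (F1) $\nabla_x^2F\succ0$, $\nabla_y^2F\succ0$ and $\partial_tF<0$;
- (F2) $F(\cdot,\cdot,t)$ is coercive for each $t$, and $F(x,y,t)\to\mp\infty$ as $t\to\pm\infty$;
- (F3) $F$ and $\nabla_yF$ vanish at $(a,Y(a),V(a))$, and $F$ and $\nabla_xF$ vanish at $(g(a),Y(a),u(a))$.

The sets $\{F(\cdot,\cdot,t)\le0\}$ will be the sublevel sets of $f$.

**(1) Constructing convex functions of $y$.** As in half-quadratic methods, form the conjugate
$$W_*(y)=\max_x\{-G(x,y,V(x))\}.$$
Because of the term $|x|^4$, the maximizers stay bounded for bounded $y$, and $|W_*(y)|=O(1+|y|^2)$.

We claim that for every compact $\mathcal A\subset\mathbb R^n$ and $\epsilon>0$ there is a smooth $W$ with $\nabla^2W\succ0$, with $|W-W_*|\le\epsilon(1+|y|^2)$, and with
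$$W(Y(a))=0,\quad\nabla W(Y(a))=-\nabla_yG(a,Y(a),V(a))\qquad(a\in\mathcal A).\tag{8}$$
To prove this, set
$$W^\delta(y)=\max_x\Big\{-G(x,y,V(x))+\delta\,\frac{|y-Y(x)|^2}{1+|Y(x)|^2}\Big\}.$$
The fraction lies between $0$ and $1+|y|^2$, so $0\le W^\delta-W_*\le\delta(1+|y|^2)$. Locally in $y$, the maximum is over a compact set of $x$. Hence $W^\delta$ is convex and locally strongly convex.

For $y=Y(a)$ with $a\in\mathcal A$, the fraction is $O(\min(1,|x-a|^2))$. By (G1) and compactness, $D_a(x)$ is at least a fixed positive multiple of $\min(1,|x-a|^2)$. For small $\delta$, the unique maximizer is therefore $x=a$, and it is nondegenerate. By the implicit function theorem, $W^\delta$ is smooth on a neighborhood $O$ of $Y(\mathcal A)$ and satisfies (8).

We smooth it elsewhere as in Ghomi (2002). Let $\widetilde W$ be its mollification at scale $\sigma$, and let $\chi$ be a cutoff with compact support in $O$ that equals $1$ near $Y(\mathcal A)$. Put $W=\chi W^\delta+(1-\chi)\widetilde W$. We have $\nabla^2\widetilde W\succ0$, and $\widetilde W\to W^\delta$ in $C^2$ on $\operatorname{supp}\chi$ as $\sigma\to0$. A convex function of quadratic growth has slopes $O(1+|y|)$, so $|\widetilde W-W^\delta|=O(\sigma(1+|y|))$. Taking $\delta$ and then $\sigma$ small proves the claim.

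**(2) Constructing a smooth $F$.** Let $\vartheta$ be the mollification of $s\mapsto\max(s,0)^2$ by an even kernel supported in $[-1,1]$. It is convex and nondecreasing, vanishes for $s\le-1$, dominates $\max(s,0)^2$, and has derivative $2s$ for $s\ge1$.

The function $\lambda(y)=\max\{\lambda_{\max}(-M^\flat),\lambda_{\max}(-N)\}$ is convex and Lipschitz. Mollification gives a smooth convex $\tilde\lambda$ with $\lambda\le\tilde\lambda\le\lambda+1$. Set $\rho=\vartheta(\tilde\lambda+1)$. Then $\rho\ge0$ is convex, and it vanishes on $Y(\mathbb R^n)$ by (G3). Since $\rho>\lambda$,
$$M^\flat+\rho(y)I\succ0,\qquad N+\rho(y)I\succ0\qquad\text{for all }y.\tag{9}$$

Choose a smooth $r(t)$ with $r'>0$ and $r(t)\ge|Y(a)|^2+1$ whenever $V(a)\le t+2$. Put $k(y,t)=\vartheta(|y|^2-r(t))$. For each integer $j$ there is $\zeta_j\in(0,1]$ with
$$c'(t)-\partial_tk(y,t)\ge\zeta_j(1+|y|^2)\qquad(|t-j|\le1).$$
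Let $W_j$ be given by step (1) with $\mathcal A=\{V\le j+3\}$ and $\epsilon=\zeta_j/5$. Take a smooth partition of unity $\chi_j(t)$, with $\chi_j$ supported in $[j-1,j+1]$ and $|\chi_j'|\le2$. Define
$$F=G+\rho(y)\big(1+w(t)\big)|X|^2+k(y,t)+\sum_j\chi_j(t)W_j(y).$$

By (9), $\nabla_x^2F\succ0$. Every summand is convex in $y$, and the last has positive definite Hessian. Moreover,
$$\partial_tF=w'X^T(N+\rho I)X-(c'-\partial_tk)+\sum_j\chi_j'(W_j-W_*).$$
The sum has at most two nonzero terms, so it is at most $\frac45(c'-\partial_tk)$. This proves (F1).

The terms $|x|^4$ and $k\sim|y|^4$ give coercivity, and $-c(t)$ gives the limits in (F2). Finally, at $y=Y(a)$ and $t\ge V(a)-2$, the functions $\rho,k$ vanish with their gradients. By (8), at such points
$$F=G,\qquad\nabla_yF=\nabla_yG(x,y,t)-\nabla_yG(a,y,V(a)).\tag{10}$$
Together with (G1) and (G2), this gives (F3).

**(3) Making $F$ analytic.** In the analytic class, write $y=(a,z)$ and $Y(a)=(a,Z(a))$. Expand in $z$ about $Z(a)$:
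$$F=G(x,y,t)-G(a,y,V(a))+F_0+\sum_{i,j}(z-Z(a))_i(z-Z(a))_jF_{ij}.$$
Here $F_0,F_{ij}$ are smooth, and $F_0$ is the part of degree at most one in this expansion. By (10), $F_0$ vanishes for $t\ge V(a)-2$. Since $u>V-1$,
$$F_0=(t-V(a))^2(t-u(a))^2F_1$$
with $F_1$ smooth.

Replace $F_1$ and the $F_{ij}$ by analytic approximations. Their prefactors are analytic and vanish together with their gradients at the points in (F3), so (F3) is preserved exactly. By Theorem 4, we can preserve the strict inequalities (F1) and change $F$ by at most $1$, which preserves (F2).

**(4) Recovering $f$.** Define $f_0\in\mathcal C$ by $F(x,y,f_0(x,y))=0$. Its sublevel sets are compact by (F2). If $\xi\ne0$ is orthogonal to $\nabla_xf_0$, differentiating twice gives
$$\xi^T\nabla_x^2f_0\,\xi=\frac{\xi^T\nabla_x^2F\,\xi}{|\partial_tF|}>0.$$
By Lemma 1(i), there are $K_j,\delta_j>0$ with
$$\nabla_x^2f_0+K_j\nabla_xf_0\nabla_xf_0^T\succeq\delta_jI\quad\text{on }\{f_0\le j\},$$
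and likewise in $y$.

We finish with the classical convexifying reparametrization (Fenchel, 1953). Choose $h\in\mathcal C$ with $h''/h'\ge K_j$ and $h'\ge1/\delta_j$ on $[j-1,j]$, for all $j\ge\min f_0$. Then $f=h\circ f_0$ is coercive, with $\nabla_x^2f\succeq I$ and $\nabla_y^2f\succeq I$.

By (F3), $\phi(a)=Y(a)$ and $\psi(Y(a))=g(a)$, and $\min_yf(a,y)=h(V(a))$. At fixed points, $Dg=P^{-1}(P-\nabla^2V)$ is nonsingular, so (3) gives Assumption 2. □

### 3.4. Proof of Theorem 2

Necessity follows from (3) and Lemma 2. For sufficiency we build a descent pair. For a smooth function $U$ and $s\in[0,1]$, let
$$\Delta_U(a,s)=\int_0^1\nabla U(a-rsd)^Td\,dr.$$
This equals $(U(a)-U(a-sd))/s$ when $s>0$. Condition (b) says that $\Delta_{V_0}>0$ for $a\notin\operatorname{Fix}g$.

**(1) Prescribing the Hessians.** At a fixed point $p$, write $J=Dg(p)=T\operatorname{diag}(\lambda_i)T^{-1}$. Put
$$A_p=T^{-T}T^{-1},\qquad Q_p(x)=\tfrac12(x-p)^TA_p(I-J)(x-p).$$
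With $z=T^{-1}(a-p)$, for $a$ near $p$ and some $\delta>0$,
$$\Delta_{Q_p}(a,s)=\sum_i(1-\lambda_i)^2\Big(1-\frac s2(1-\lambda_i)\Big)z_i^2+O(|z|^3)\ge\delta|d|^2.\tag{11}$$

Let $V_1=\theta\circ V_0$, where $\theta'(t)=\prod_p(t-V_0(p))^2$. It is coercive, and its gradient and Hessian vanish on $\operatorname{Fix}g$. Also $\Delta_{V_1}\ge0$. At non-fixed $a$, equality holds only if $s=0$ and $a$ lies in the compact set $\mathcal Z=V_0^{-1}(V_0(\operatorname{Fix}g))$.

Choose three smooth functions:

- $U_0$, compactly supported and equal to $Q_p$ near each $p$;
- $\omega$, compactly supported on $\mathbb R$, with $\omega=0$ and $\omega'=1$ at each $V_0(p)$;
- $\chi\ge0$, zero near $\operatorname{Fix}g$ and equal to $1$ outside small balls on which $U_0=Q_p$ and (11) holds.

For large $K$, the function $U=U_0+K\chi\,\omega(V_0)$ satisfies $\nabla U^Td>0$ on $\mathcal Z\setminus\operatorname{Fix}g$.

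Set $V_2=V_1+\epsilon U$. On small open balls about the fixed points, independent of $\epsilon$, (11) gives $\Delta_{V_2}\ge\epsilon\delta|d|^2$. Outside these balls, Lemma 1(i) gives $\Delta_{V_2}>0$ for small $\epsilon$ on the compact set where $V_1(a)\le1+\max_{\operatorname{supp}U}V_1$. For all other $a$, either $\Delta_U(a,s)=0$ or $V_1(a)-V_1(a-sd)\ge1$. So for small $\epsilon$, we have $\Delta_{V_2}>0$ at every non-fixed $a$.

**(2) Making the potential analytic.** In the smooth class, take $V=V_2$. Otherwise write
$$V_2=V_3+\sum_{i,j,k} d_id_jd_kB_{ijk},$$
where the polynomial $V_3$ agrees with $V_2$ to second order on $\operatorname{Fix}g$ and the $B_{ijk}$ are smooth. This is possible locally, because $d$ is a coordinate system near each fixed point and is nonzero elsewhere. A partition of unity makes it global.

Obtain $V$ by replacing the $B_{ijk}$ with analytic approximations, keeping $|V-V_2|<\frac12$. On the small balls, $\Delta$ changes by an arbitrarily small multiple of $|d|^3$. Elsewhere only pairs $(a,s)$ with $V_2(a)-V_2(a-sd)\le1$ need checking.

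Among these pairs, those with $j\le V_2(a)\le j+1$ form a compact set. On it, $|\Delta_{V-V_2}|$ is bounded by a constant times the $C^1$ norm of $V-V_2$ on $\{j-2\le V_2\le j+1\}$: use the gradient for small $s$ and the endpoint values otherwise. These shells form a locally finite family, so Theorem 4 lets us keep $\Delta_V>0$ at every non-fixed $a$.

**(3) Constructing the metric.** This step parallels Bárta et al. (2012) and Brooks & Maas (2024). Consider the linear system $P_1d=\nabla V$ for a symmetric matrix $P_1$. Away from fixed points it has the solution $\nabla V\nabla V^T/(\nabla V^Td)$. Near $p$, Taylor's formula in the coordinates $d$ gives
$$\nabla V-\epsilon A_pd=\sum_k(d^TS_kd)e_k$$
with symmetric $S_k\in\mathcal C$. By Lemma 1(ii), $\epsilon A_p+\sum_k[e_k,S_k]$ is a local solution. Theorem 5 gives a global one.

Differentiating the system at $p$ forces $P_1(p)=\epsilon A_p$. Elsewhere $d^TP_1d>0$. Thus $P_1$ is positive definite on $\ker\Pi$ at every point, and $P=P_1+K(a)\Pi\succ0$ for a large enough $K\in\mathcal C$. Finally, $P(p)-\nabla^2V(p)=\epsilon A_pJ\succ0$. So $(V,P)$ is a descent pair, and Theorem 1 applies. □

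### 3.5. Stylized Applications of Theorems 1 and 2

**Example 1** (Damped Newton Method). Let $r:\mathbb R^n\to\mathbb R^n$ be analytic, with $\|Dr^{-1}\|\le1$ and with $Dr$ being $L$-Lipschitz. It need not be a gradient. Consider
$$g(x)=x-\alpha(x)Dr(x)^{-1}r(x),\qquad\alpha=\frac1{2+L^2|r|^2}.$$
By Hadamard's global inverse theorem, $r$ is a diffeomorphism. So $V_0=|r|^2$ is coercive and $g$ has one fixed point, where $Dg=\frac12I$. Taylor's formula gives $|r(a-sd)|\le(1-s\alpha/2)|r(a)|$, and $\nabla V_0^Td=2\alpha|r|^2$. By Theorem 2, this iteration coincides with Algorithm 1 for an analytic, strongly bi-convex function.

**Example 2** (Proximal Alternating Minimization). Let $\hat f(x,y)$ be analytic and coercive, with $\|\nabla^2\hat f\|\le L$ and finitely many stationary points, all nondegenerate. Let $g_\beta$ be the map of Algorithm 2 in Li et al. (2019), which adds $\frac\beta2$ times the squared block displacement to each subproblem. Take $\beta\ge2L$.

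The optimality conditions give $|\nabla\hat f(a)-\beta d|\le\sqrt2L|d|$. Hence
$$\Delta_{\hat f}(a,s)\ge(\beta-\sqrt2L-L/2)|d|^2,$$
and (b) holds. At a fixed point put $A=\nabla_x^2\hat f+\beta I$, $B=\nabla_y^2\hat f+\beta I$ and $C=\nabla_{xy}^2\hat f$. Their Lemma 3 gives
$$Dg_\beta=\begin{bmatrix}A&C\\0&B\end{bmatrix}^{-1}\begin{bmatrix}\beta I&0\\-C^T&\beta I\end{bmatrix}=\begin{bmatrix}A^2&AC\\C^TA&C^TC+\beta B\end{bmatrix}^{-1}\begin{bmatrix}\beta A&0\\0&\beta^2I\end{bmatrix}.$$
The second equality follows by multiplying both matrices on the left by $\begin{bmatrix}A&0\\C^T&\beta I\end{bmatrix}$. The two resulting matrices are positive definite, so (a) holds. Nondegeneracy excludes the eigenvalue $1$. Thus the proximal algorithm is an instance of Algorithm 1 whose first block is $(x,y)$, although $\hat f$ need not be bi-convex.

**Example 3** (A Convergent Map That Is Not Realizable). Let $p_i=(i,0)\in\mathbb R^2$. By Lagrange interpolation, a vertical polynomial shear followed by a horizontal one gives a diffeomorphism $T$ sending $p_0,p_1,p_2,p_3$ to $(0,1),(0,6),(0,2),(0,3)$. Put $g(x)=T^{-1}(T(x)/2)$.

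This analytic diffeomorphism decreases the coercive function $|T|^2$. Every orbit converges linearly to the fixed point, where $Dg=\frac12I$. However, $g(p_1)=p_3$ and $g(p_2)=p_0$, so (D2) would require $V(p_2)<V(p_1)<V(p_2)$. By Lemma 2, no function satisfying Assumption 1 realizes $g$, for any $m$.

**Example 4** (Analyticity Is Needed for Saddle Avoidance). Let $V=(x^2-1)^2$ and $g=x-\alpha V'$. Choose a smooth $\alpha>0$ equal to $1/25$ for $|x|\le3/2$, at most $x/V'(x)$ for $|x|\ge3/2$, and equal to $x/V'(x)$ for $|x|\ge2$.

For $|x|\le3/2$, the map $g$ is increasing, so no step crosses a critical point. For $|x|\ge3/2$, the step stays between $0$ and $x$, and $V(x)>V(0)$. Also $V''\le8<25$ at the fixed points. Hence $(V,1/\alpha)$ is a smooth descent pair.

Theorem 1 gives a smooth $f$ satisfying Assumptions 1 and 2 for which every $|x_0|\ge2$ is sent to $0$. Since $g'(0)>1$, (3) shows that the corresponding stationary point is a strict saddle. So Theorem 8 of Li et al. (2019) fails for $C^\infty$ functions. Muşat & Boumal (2025, Remark 6) give a similar example for gradient descent.

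## 4. Realization with a Rank-Deficient Cross Hessian

### 4.1. Proof of Theorem 3

**(1) Showing necessity.** By (3), $J$ is similar to a positive semidefinite matrix, with $\ker J=\ker D\phi(0)$ and $\operatorname{range}J=\operatorname{range}D\psi(0)$. Therefore
$$|\phi(x)|=O(|Jx|+|x|^2),\qquad E_0\psi(y)=O(|y|^2).$$
Composing these estimates gives (2).

**(2) Factoring the map.** For the converse, choose linear coordinates $x=(\xi,\zeta)$ with $J=\operatorname{diag}(\Sigma^2,0)$, where $\Sigma$ is positive and diagonal. Write $g=(g_1,g_2)$. Let $\mathcal I$ be the ideal of germs of class $\mathcal C$ generated by the $\xi_i$ and the $\zeta_j\zeta_k$.

Give $\xi$ weight $2$ and $\zeta$ weight $1$. Testing (2) on the curves $(t^2\xi,t\zeta)$ shows that $g_2$ has no Taylor monomial of weight below $4$. Every monomial of weight at least $4$ lies in $\mathcal I^2$, and so does the fourth-order Taylor remainder. Hence each component of $g_2$ is a finite sum of products of two elements of $\mathcal I$.

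Put $\phi_1=\Sigma^{-1}g_1=\Sigma\xi+O(|x|^2)$. Each of the finitely many factors is a linear function of $\phi_1$ plus a remainder $O(|x|^2)$. List these remainders in $\phi_2$, and set $\phi=(\phi_1,\phi_2)$. Then $g_2=q\circ\phi$ for a vector $q$ of quadratic forms. With $\psi(y)=(\Sigma y_1,q(y))$,
$$g=\psi\circ\phi,\qquad D\psi(0)=D\phi(0)^T=:\Gamma.$$

**(3) Constructing the objective.** The errors $E_1(x)=\phi(x)-\Gamma^Tx$ and $E_2(y)=\psi(y)-\Gamma y$ vanish at $0$ together with their derivatives. Since $1$ is not an eigenvalue of $J$, the maps $\mathrm{id}-\psi\circ\phi$ and $\mathrm{id}-\phi\circ\psi$ have local inverses $\iota_1,\iota_2\in\mathcal C$. Define
$$\begin{aligned}f(x,y)={}&\tfrac12|x|^2+\tfrac12|y|^2-x^T\Gamma y\\&-(y-\phi(x))^TE_1\big(\iota_1(x-\psi(y))\big)\\&-(x-\psi(y))^TE_2\big(\iota_2(y-\phi(x))\big).\end{aligned}$$
The last two terms are of third order, so $f$ is strongly bi-convex near the origin. On $y=\phi(x)$, the last term has zero gradient and $\iota_1(x-\psi(y))=x$. There $\nabla_yf=E_1(x)-E_1(x)=0$. Symmetrically, $\nabla_xf=0$ on $x=\psi(y)$. Thus $f$ realizes $g$ near $0$. □

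### 4.2. Stylized Application of Theorem 3

Taking $J=0$ gives a gap in the possible orders of convergence.

**Corollary 1.** *A map $g\in\mathcal C$ with $g(0)=0$ and $Dg(0)=0$ is locally realizable if and only if $g(x)=O(|x|^4)$.*

**Example 5** (Undamped Newton Method). At a regular zero of $r$, Newton's map has $Dg=0$ and $D^2g=Dr^{-1}D^2r$. If $D^2r\ne0$ there, no smooth strongly bi-convex function realizes it, even locally. The damping in Example 1 therefore cannot in general be removed.
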